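# On the pointwise asymptotic behavior of odd operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Cesàro means of the iterates of an odd, order preserving, nonexpansive selfmapping of $L^2$ converge almost everywhere. This is a pointwise version of Baillon's strong ergodic theorem; by an example of Krengel it is false without oddness. The means satisfy maximal, oscillation and $r$-variation ($r>2$) inequalities in $L^2$, with constants independent of the operator and the measure space. These yield a uniform rate of metastability for the almost everywhere convergence. In contrast to the linear case, convergence can fail for $f\in L^1$ even if the operator is odd, order preserving and nonexpansive in every $L^p$.

**Keywords:** Nonexpansive mappings, odd operators, pointwise ergodic theorem, variational inequalities, metastability.

**Mathematics Subject Classification (2020):** 47H25; 47H09; 47H07; 37A30

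## 1 Introduction

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and $T$ a nonexpansive selfmapping of the real space $L^2=L^2(\Omega,\mu)$ which is odd, i.e. $T(-u)=-Tu$. Baillon [4] proved that the Cesàro means

$$A_nf:=\frac1n\sum_{m=0}^{n-1}T^mf$$

converge in norm to a fixed point of $T$. Wittmann [17] showed that their convergence already follows from

$$(W):\quad \|Tu+Tv\|\le\|u+v\|\quad\text{for all }u,v.$$

For asymptotically regular odd nonexpansive mappings the iterates themselves converge strongly, even in uniformly convex spaces (Baillon, Bruck and Reich [5]). Kohlenbach [11] obtained a rate of metastability for this last result under $(W)$. Rates for the means are due to Safarik [16] and to Freund and Kohlenbach [9].

These results concern convergence in norm, as does von Neumann's ergodic theorem. We ask whether odd operators also satisfy a counterpart of Birkhoff's theorem.

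The linear theory shows what can be expected. For a linear contraction of $L^2$ the means need not converge almost everywhere (Burkholder [8]), but they do if the contraction is positive (Akcoglu [2]). So we assume that $T$ is *order preserving*: $u\le v$ implies $Tu\le Tv$. One also has to take means, since the iterates of $\frac12(I+T)$ need not converge almost everywhere even when $T$ is induced by a measure preserving transformation (see [6]).

For nonlinear operators there is a further obstacle. Krengel [13] constructed an order preserving $T$ with $T0=0$, nonexpansive in every $L^p$, and a bounded $f\ge0$ for which $(A_nf)$ does not converge almost everywhere. Lin and Wittmann [15] and Wittmann [18] then obtained pointwise theorems, under additional hypotheses, for different averages, namely $S_nf/(n+1)$ with $S_0f:=f$ and $S_{n+1}f:=f+TS_nf$. These are the Cesàro means when $T$ is linear, but not in general. See also [19] for a discussion of the pointwise problem.

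We show that oddness removes this obstacle. **If $T:L^2\to L^2$ is odd, order preserving and nonexpansive, then $(A_nf)$ converges almost everywhere for every $f\in L^2$.** Moreover, with an absolute constant $c$,

$$\Big\|\sup_n|A_nf|\Big\|\le c\|f\|,\qquad \|V_r(A_nf)\|\le\frac{c}{\sqrt{r-2}}\,\|f\|\quad(2<r\le3),$$

where $V_r$ is the pointwise $r$-variation, and an oscillation inequality holds as well (Theorem 2.7). For measure preserving transformations, variation and oscillation estimates are due to Bourgain [7] and to Jones, Kaufman, Rosenblatt and Wierdl [10]. For positive linear contractions they are due to Le Merdy and Xu [14]. To our knowledge, neither the maximal inequality nor the almost everywhere convergence was known for nonlinear odd operators.

As a consequence we obtain a rate of metastability for almost everywhere convergence, in the form considered for linear operators in [3]. Apart from the error parameters and the counterfunction, it depends only on a bound for $\|f\|$ (Corollary 2.9). We also show that the $L^1$ theorem of Hopf and Dunford–Schwartz does *not* extend to odd operators (Theorem 2.11).

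The linear proofs use dilations, transference or the Banach principle, none of which is available here. We show instead that a linear combination $z_k$ of $A_{2^k}f$ and $A_{2^{k+1}}f$ behaves like a reverse martingale. The increment $z_k-z_{k+1}$ is orthogonal, up to summable errors, to all sufficiently shallow lattice expressions in the later means. The main point is a lattice inequality for the energy $\langle u-Uu,u\rangle$ of a nonlinear odd operator $U$ (Lemma 2.2). We then integrate pathwise martingale inequalities.

The pathwise form of Doob's inequality is taken from [1]. For the variation we combine the play operator of hysteresis theory [12] with thresholds proportional to the running maximum, an idea used by Zorin-Kranich [20]. The separation into long and short variations follows [7, 10].

## 2 Results

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$, and $\mathcal O$ is the class of odd, order preserving, nonexpansive mappings $L^2\to L^2$. It is closed under composition. Its members fix $0$ and satisfy $(W)$. We write $X\lesssim Y$ if $X\le cY$ with an absolute constant $c$.

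**Notation:** For $U\in\mathcal O$ put

$$q(u):=\|u\|^2-\|Uu\|^2,\qquad e(u):=\langle u-Uu,u\rangle=\tfrac12q(u)+\tfrac12\|u-Uu\|^2 .$$

Both functions are even and nonnegative. Expanding $\|Uu\pm Uv\|^2\le\|u\pm v\|^2$ gives the familiar inequality

$$|\langle u,v\rangle-\langle Uu,Uv\rangle|\le\tfrac12\big(q(u)+q(v)\big).\tag{1}$$

**Lemma 2.1.** *Let $U\in\mathcal O$ and $u_1,\dots,u_s\in L^2$. Let $\bar u,\bar u',\bar q$ be the arithmetic means of the $u_i$, the $Uu_i$ and the $q(u_i)$. Then*

$$e(\bar u/2)\le\tfrac34\bar q+\tfrac14\|\bar u-\bar u'\|^2 .$$

**Proof:** Put $z:=\bar u/2$ and $z':=\bar u'/2$. Averaging (1) over the pairs $(u_i,u_j)$ gives $\|z'\|^2-\|z\|^2\le\bar q/4$. Averaging it over the pairs $(u_i,z)$ gives

$$q(z)+\|z\|^2-\|z'\|^2+\|z'-Uz\|^2=\langle\bar u,z\rangle-\langle\bar u',Uz\rangle\le\tfrac12\big(\bar q+q(z)\big).$$

Hence $\frac12q(z)+\|z'-Uz\|^2\le\frac34\bar q$. Now use $\frac12\|z-Uz\|^2\le\|z-z'\|^2+\|z'-Uz\|^2$. □

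We write $u\vee v$ and $u\wedge v$ for the pointwise maximum and minimum, and $u\oplus v:=(u+v)/2$.

**Lemma 2.2.** *Let $U\in\mathcal O$ and $u,v\in L^2$. Then $e(\alpha u)\le e(u)$ for $|\alpha|\le1$. For $0<t<1$ and $\ast\in\{\vee,\wedge,\oplus\}$,*

$$e\big(t(u\ast v)\big)\le\frac4{1-t}\big(e(u)+e(v)\big).$$

**Proof:** Put $B:=I-U$ and $\delta(u,v):=\langle Bu-Bv,u-v\rangle$. Nonexpansivity gives $\delta\ge0$. From $\delta(u,\alpha u)\ge0$ we get $e(\alpha u)\le\alpha e(u)$ for $0\le\alpha<1$, and the first claim follows because $e$ is even. By oddness,

$$\delta(u,v)+\delta(u,-v)=2\big(e(u)+e(v)\big).\tag{2}$$

Since $U(u\vee v)-U(u\wedge v)\ge|Uu-Uv|$, we also have

$$\delta(u\vee v,u\wedge v)\le\|u-v\|^2-\langle|Uu-Uv|,|u-v|\rangle\le\delta(u,v).\tag{3}$$

Let $m:=u\oplus v$ and $g:=Bu\oplus Bv$, so that $\langle g,m\rangle=\frac14\delta(u,-v)$. For every $z$,

$$0\le\tfrac12\big(\delta(u,z)+\delta(v,z)\big)=\langle g-Bz,m-z\rangle+\tfrac14\delta(u,v).$$

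With $z=sm$ and $s>0$ this reads

$$0\le(1-s)\Big(\tfrac14\delta(u,-v)-\frac{e(sm)}s\Big)+\tfrac14\delta(u,v).$$

Let $0<\theta<1$. Taking $s=\theta$ and $s=1/\theta$, and using (2), we obtain

$$e(\theta m)\le\frac{e(u)+e(v)}{2(1-\theta)},\qquad e(u)+e(v)\le2e(m/\theta)+\frac{\delta(u,v)}{2(1-\theta)}.\tag{4}$$

The first inequality, with $\theta=t$, proves the lemma for $\oplus$.

Now let $\theta:=\sqrt t$, $u':=t(u\vee v)$ and $v':=t(u\wedge v)$. Then $(u'\oplus v')/\theta=\theta m$. By (3), (2) and the first claim,

$$\delta(u',v')\le\delta(tu,tv)\le2\big(e(u)+e(v)\big).$$

Apply the second inequality in (4) to $u',v'$ and then the first to $u,v$. This yields

$$e(u')+e(v')\le\frac2{1-\theta}\big(e(u)+e(v)\big)\le\frac4{1-t}\big(e(u)+e(v)\big).\qquad□$$

A *term* is a finite binary tree with elements of $L^2$ at its leaves and one of $\vee,\wedge,\oplus$ at each inner node. Its *value* is computed in the obvious way. The *depth* of a node is its distance from the root. To multiply the value by a scalar, we multiply all leaves by that scalar and, if it is negative, interchange $\vee$ and $\wedge$. This does not change any depth.

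**Lemma 2.3.** *Let $U\in\mathcal O$, and let $G$ be the value of a term with leaves $u_i$ at depths $d_i$. Then*

$$e(G/2)\le\max_i\ 8^{d_i}\big((d_i+1)!\big)^2e(u_i).$$

**Proof:** Put $t_d:=\frac{d+1}{d+2}$, so that $t_0=\frac12$ and $1-t_d/t_{d+1}=(d+2)^{-2}$. If $u\ast v$ is the value of a node at depth $d$, Lemma 2.2 gives

$$e\big(t_d(u\ast v)\big)\le8(d+2)^2\max\{e(t_{d+1}u),e(t_{d+1}v)\}.$$

Start at the root and always pass to a child attaining the maximum. At the leaf use $e(t_{d_i}u_i)\le e(u_i)$. □

We shall need one fact about associative operations.

**(B)** *A product $a_0a_1\cdots a_n$ can be bracketed so that $a_i$ has depth at most $2\log_2(i+1)+1$.*

To see this, split the factors into consecutive groups $g_0,g_1,g_2,\dots$ of sizes $1,2,4,\dots$, the last possibly incomplete. Bracket each group in a balanced way and form $g_0(g_1(g_2\cdots))$. If $a_i$ belongs to $g_s$, then $2^s\le i+1$ and its depth is at most $s+(s+1)$.

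**Notation:** Fix $T\in\mathcal O$ and $f\in L^2$, and put $x_m:=T^mf$. For $k,l\ge0$ let $a_{k,l}$ be the mean of the $x_m$, and $\nu_{k,l}$ the mean of the $\|x_m\|^2$, over $l2^k\le m<(l+1)2^k$. Put

$$y_k:=a_{k,0}=A_{2^k}f,\qquad Q_k:=\|y_k\|^2+2\nu_{k,0},\qquad D_k:=\sum_{i\ge0}2^{-i/2}(Q_k-Q_{k+i+2}).$$

The functions $q,e$ belonging to $U=T^{2^k}$ are denoted by $q_k,e_k$. Since $(\|x_m\|)$ is nonincreasing, $\nu_{k,l}$ is nonincreasing in $l$.

**Lemma 2.4.** *For $k\le j$,*

$$2^{k-j}\sum_{l<2^{j-k}}\|a_{k,l}-y_j\|^2+(\nu_{k,0}-\nu_{j,0})\le Q_k-Q_j,\tag{5}$$

$$e_k(y_j/2)\le3\cdot2^{k-j}(Q_k-Q_{j+1}).\tag{6}$$

*Moreover, $(Q_k)$ is nonincreasing and $\sum_kD_k\lesssim\|f\|^2$.*

**Proof:** The number $\|a_{k,l}\|^2+\nu_{k,l}$ is the mean of $\frac12\|x_m+x_{m'}\|^2$ over all $m,m'$ in the $l$-th block. By $(W)$ it is nonincreasing in $l$. The means of $a_{k,l}$ and $\nu_{k,l}$ over $l<2^{j-k}$ are $y_j$ and $\nu_{j,0}$. Therefore

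$$2^{k-j}\sum_{l<2^{j-k}}\|a_{k,l}-y_j\|^2+\|y_j\|^2+\nu_{j,0}\le\|y_k\|^2+\nu_{k,0},$$

which is (5). Both summands on the left of (5) are nonnegative, so $(Q_k)$ is nonincreasing. Since $Q_k\ge0$ and $Q_0=3\|f\|^2$, we get $\sum_kD_k\le3\|f\|^2\sum_i(i+2)2^{-i/2}$.

For (6), apply Lemma 2.1 to $U=T^{2^k}$ and the $x_m$ with $m<2^j$. With $L:=2^{j-k}$ we have

$$\bar u=y_j,\qquad\bar u-\bar u'=\frac{a_{k,0}-a_{k,L}}L,\qquad\bar q=\frac{\nu_{k,0}-\nu_{k,L}}L .$$

Use (5) with $j+1$ in place of $j$. It gives $\|a_{k,0}-a_{k,L}\|^2\le4L(Q_k-Q_{j+1})$. As $\nu_{j+1,0}\le\frac12(\nu_{k,0}+\nu_{k,L})$, it also gives $\nu_{k,0}-\nu_{k,L}\le2(Q_k-Q_{j+1})$. Now (6) follows. □

Call $G\in L^2$ *$k$-admissible* if it is the value of a term in which every leaf has the form $\alpha y_{k+i}$, with $|\alpha|\le1$ and $i\ge0$, and has depth at most $7+6\log_2(i+1)$. Define

$$z_k:=y_k\oplus\big(-\tfrac12y_{k+1}\big)=\tfrac14(2y_k-y_{k+1}).$$

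The next result replaces the martingale property.

**Proposition 2.5.** *For every $k\ge0$ and every $k$-admissible $G$,*

$$\|z_k-z_{k+1}\|^2\lesssim D_k\qquad\text{and}\qquad|\langle z_k-z_{k+1},G\rangle|\lesssim D_k .$$

**Proof:** Put $w:=G/4$. For $d\le7+6\log_2(i+1)$ we have

$$8^d\big((d+1)!\big)^2\le2^{O(\log^2(i+2))}\lesssim2^{i/2}.$$

Apply Lemma 2.3 to the term for $G/2$, whose leaves are of the form $\alpha y_{k+i}/2$. With (6) we obtain

$$e_k(w)\lesssim\sup_{i\ge0}2^{-i/2}(Q_k-Q_{k+i+1})\le D_k.\tag{7}$$

Write $a_l:=a_{k,l}$ and $U:=T^{2^k}$. By (5) with $j=k+2$,

$$\|a_l-a_{l'}\|^2\le8D_k\quad(0\le l,l'\le3),\qquad\nu_{k,0}-\nu_{k,3}\le4D_k .$$

Since $y_k$, $y_{k+1}$ and $y_{k+2}$ are the means of the first one, two and four of the $a_l$,

$$16(z_k-z_{k+1})=3(a_0-2a_1+a_2)+(a_1-2a_2+a_3).\tag{8}$$

This proves the first estimate.

For $l=0,1,2$ put $\gamma_l:=\langle a_l,w\rangle-\langle a_{l+1},Uw\rangle$. Averaging (1) over the pairs $(x_m,w)$ with $m$ in the $l$-th block gives

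$$|\gamma_l|\le\tfrac12\big(\nu_{k,l}-\nu_{k,l+1}+q_k(w)\big)\le2D_k+e_k(w).$$

For $l=0,1$ we have

$$\langle a_l-2a_{l+1}+a_{l+2},w\rangle=\gamma_l-\gamma_{l+1}-\langle a_{l+1}-a_{l+2},w-Uw\rangle .$$

The last inner product has modulus at most $\frac12\|a_{l+1}-a_{l+2}\|^2+\frac12\|w-Uw\|^2\le4D_k+e_k(w)$. The second estimate now follows from (7) and (8). □

**Notation:** For a real sequence $\zeta$ and $r\ge1$ let

$$V_r(\zeta):=\sup\Big(\sum_i|\zeta_{n_{i+1}}-\zeta_{n_i}|^r\Big)^{1/r},$$

the supremum being over all finite increasing sequences of indices. For sequences of functions, $V_r$ is taken pointwise. For $a\le b$ let $\kappa_{a,b}(t):=(t\vee a)\wedge b$.

**Lemma 2.6.** *Let $\zeta_J,\dots,\zeta_K$ be real numbers and $\Delta_k:=\zeta_k-\zeta_{k+1}$. Sums over $k$ range over $J\le k<K$.*

*(a) If $\zeta_K=0$ and $F_k:=\max_{k\le j\le K}\zeta_j$, then*

$$F_J^2\le4\sum_k\Delta_k^2+\sum_k(8\zeta_{k+1}-4F_{k+1})\Delta_k .$$

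*(b) Let $M_k:=\max_{k\le j\le K}|\zeta_j|$. For $0<\varepsilon\le1$ define*

$$p_K:=\zeta_K,\qquad p_k:=\kappa_{\zeta_k-\varepsilon M_k,\ \zeta_k+\varepsilon M_k}(p_{k+1}),\qquad h_k:=\zeta_k-p_k,$$

*and $L_\varepsilon:=\sum_k\varepsilon M_k|p_k-p_{k+1}|$. Then*

$$2L_\varepsilon\le\sum_k\Delta_k^2+2\sum_kh_{k+1}\Delta_k,\tag{9}$$

$$V_r(\zeta)^2\le256\Big(M_J^2+\sum_{m\ge1}2^{-m(r-2)}L_{2^{-m}}\Big)\qquad(2<r\le3).\tag{10}$$

**Proof:** (a) Put $\beta_k:=F_k\zeta_k-\frac12F_k^2$. Either $F_k=F_{k+1}$ or $F_k=\zeta_k$. In both cases

$$\beta_k-\beta_{k+1}=F_{k+1}\Delta_k+\tfrac12(F_k-F_{k+1})^2 .$$

Since $\beta_K=0$, it follows that $\sum_kF_{k+1}\Delta_k\le\beta_J\le\zeta_J^2-\frac14F_J^2$. Finally, $\zeta_J^2=\sum_k(\Delta_k^2+2\zeta_{k+1}\Delta_k)$.

(b) By construction, $|h_k|\le\varepsilon M_k$ and $h_k(p_k-p_{k+1})=\varepsilon M_k|p_k-p_{k+1}|$. Squaring the identity $h_{k+1}+\Delta_k=h_k+(p_k-p_{k+1})$ gives

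$$h_{k+1}^2+2h_{k+1}\Delta_k+\Delta_k^2\ge h_k^2+2\varepsilon M_k|p_k-p_{k+1}| .$$

Summing and using $h_K=0$ proves (9).

For (10), consider nonoverlapping index intervals $[s,t]$ with increments $\xi:=|\zeta_s-\zeta_t|>0$. Note that $\xi\le2M_s$.

*Case 1: $M_s>2M_t$.* From one such interval to the next, $M_s$ is at least halved. So these intervals contribute at most $2(2M_J)^r$ to $\sum\xi^r$.

*Case 2: $M_s\le2M_t$.* Choose $m\ge1$ such that $\varepsilon:=2^{-m}$ satisfies $4\varepsilon M_s\le\xi<8\varepsilon M_s$. For this $\varepsilon$ we have $|p_s-p_t|\ge\xi-2\varepsilon M_s\ge\xi/2$, and $\varepsilon M_k\ge\xi/16$ for $s\le k<t$. Hence the summands of $L_\varepsilon$ with $s\le k<t$ add up to at least $\xi^2/32$. Also $\xi^{r-2}\le(8M_J)^{r-2}2^{-m(r-2)}$.

Let $R$ be the bracket in (10). The two cases together give $V_r(\zeta)^r\le256M_J^{r-2}R\le256R^{r/2}$, and (10) follows. □

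**Theorem 2.7.** *There is an absolute constant $c$ with the following property. Let $T:L^2\to L^2$ be odd, order preserving and nonexpansive, and let $f\in L^2$. Then $(A_nf)$ converges almost everywhere, and in norm, to a fixed point of $T$. Moreover:*

*(i) $\big\|\sup_n|A_nf|\big\|\le c\|f\|$;*

*(ii) for all integers $1\le n_0<n_1<\cdots$,*

$$\sum_i\Big\|\max_{n_i\le m,n\le n_{i+1}}|A_mf-A_nf|\Big\|^2\le c^2\|f\|^2;$$

*(iii) $\|V_r(A_nf:n\ge1)\|\le c\,(r-2)^{-1/2}\|f\|$ for $2<r\le3$, and hence $\|V_r(A_nf:n\ge1)\|\le c\|f\|$ for $r\ge3$.*

**Proof:** *Step 1: the oscillation of $(z_k)$.* Fix $J\le K$ and apply Lemma 2.6(a) pointwise to $\zeta_k:=\pm(z_k-z_K)$. Here

$$\tfrac12\zeta_{k+1}=(\pm z_{k+1})\oplus(\mp z_K),\qquad\tfrac12F_{k+1}=\Big(\bigvee_{k<j\le K}\pm z_j\Big)\oplus(\mp z_K).$$

If the maximum is bracketed according to (B), the two leaves coming from $z_j$ have depth at most $2\log_2(j-k)+3$. So both functions are $k$-admissible. Integrating and using Proposition 2.5, for both signs, we get

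$$\Big\|\max_{J\le k\le K}|z_k-z_K|\Big\|^2\lesssim\sum_{J\le k<K}D_k.\tag{11}$$

Since $\|z_0\|\le\|f\|$, Lemma 2.4 and (11) with $J=0$ give

$$\Big\|\max_{0\le k\le K}|z_k|\Big\|\lesssim\|f\|.\tag{12}$$

*Step 2: the variation of $(z_k)$.* Apply Lemma 2.6(b) pointwise to $\zeta_k:=z_k$ for $0\le k\le K$. We claim that $h_{k+1}/4$ is $k$-admissible for every $\varepsilon\in(0,1]$.

For $j<K$ let $\kappa_j$ be the map $\kappa_{a,b}$ with endpoints $z_j\oplus(-\varepsilon M_j)$ and $z_j\oplus\varepsilon M_j$. Let $\kappa_K$ have both endpoints equal to $z_K/2$. Then $\kappa_{k+1}\circ\cdots\circ\kappa_K$ is the constant map with value $p_{k+1}/2$.

Bracket $M_j=\bigvee_{j\le l\le K}\big(z_l\vee(-z_l)\big)$ according to (B). Each endpoint of $\kappa_j$ is then given by a term in which the leaves coming from $z_l$, $l\ge j$, have depth at most $2\log_2(l-j+1)+4$.

Next, observe that

$$\kappa_{a,b}\circ\kappa_{a',b'}=\kappa_{a'',b''},\qquad a''=(a'\vee a)\wedge b,\quad b''=(b'\vee a)\wedge b .$$

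So one composition increases the depth of the endpoints by at most $2$. Applying (B) to the composition, we obtain a term for $p_{k+1}/2$ in which the endpoints of $\kappa_j$ occur at depth at most $4\log_2(j-k)+2$.

Finally, $h_{k+1}/4=(z_{k+1}/2)\oplus(-p_{k+1}/2)$. In the resulting term, the leaves coming from $z_l$ have depth at most

$$\max_{k<j\le l}\big(4\log_2(j-k)+2\log_2(l-j+1)+7\big)\le7+6\log_2(l-k).$$

These leaves are multiples of $y_l$ or $y_{l+1}$ with coefficients in $[-1,1]$. This proves the claim.

By (9), Proposition 2.5 and Lemma 2.4, $\int L_\varepsilon\,d\mu\lesssim\|f\|^2$, uniformly in $\varepsilon$ and $K$. Integrate (10), use (12) and let $K\to\infty$. This gives

$$\|V_r(z_k:k\ge0)\|^2\lesssim\frac{\|f\|^2}{r-2}\qquad(2<r\le3).\tag{13}$$

*Step 3: the indices between powers of $2$.* Fix $j\ge0$ and put

$$s_j:=V_2(A_nf:2^j\le n\le2^{j+1}),\qquad\sigma_n:=\sum_{m<n}(x_m-y_{j+1})\quad(0\le n\le2^{j+1}).$$

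For $n\ge1$ we have $A_nf-y_{j+1}=\sigma_n/n$. For $2^j\le n,n'\le2^{j+1}$,

$$\Big|\frac{\sigma_n}n-\frac{\sigma_{n'}}{n'}\Big|\le2^{-j}|\sigma_n-\sigma_{n'}|+\Big|\frac1n-\frac1{n'}\Big|\max_m|\sigma_m| .$$

As $\sigma_0=0$, it follows that $s_j\le2^{1-j}V_2(\sigma)$.

We now use the Rademacher–Menshov argument. Every integer interval in $[0,2^{j+1})$ is a disjoint union of dyadic intervals, at most two of each length. The increment of $\sigma$ over the whole interval is $0$. So Minkowski's inequality gives

$$V_2(\sigma)\le\sqrt2\sum_{k\le j}2^k\Big(\sum_{l<2^{j+1-k}}|a_{k,l}-y_{j+1}|^2\Big)^{1/2}.$$

By (5),

$$\|s_j\|\le4\sum_{k\le j}2^{-(j-k)/2}(Q_k-Q_{j+1})^{1/2},$$

and the Cauchy–Schwarz inequality yields

$$\sum_j\|s_j\|^2\lesssim\sum_k\sum_{j\ge k}2^{-(j-k)/2}(Q_k-Q_{j+1})\le\sum_kD_k\lesssim\|f\|^2.\tag{14}$$

*Step 4: conclusion.* With $j=j(n):=\lfloor\log_2n\rfloor$ write

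$$A_nf=4z_j+\rho_n,\qquad\rho_n:=(A_nf-y_j)-(y_j-y_{j+1}).$$

Then $|\rho_n|\le2s_j$. Consider the increments of $\rho$ along an increasing sequence of indices. Those within the block $[2^j,2^{j+1})$ have square sum at most $s_j^2$. Each block contains an endpoint of at most two of the remaining increments. Hence $V_2(\rho)^2\le17\sum_js_j^2$, and (14) gives $\|V_2(\rho)\|\lesssim\|f\|$.

Together with (13) this proves (iii), and (i) follows from $\sup_n|A_nf|\le|f|+V_3(A_nf:n\ge1)$.

For (ii), the contribution of $\rho$ is at most $\|V_2(\rho)\|^2$. The contribution of $z$ is estimated by (11) with $J=j(n_i)$ and $K=j(n_{i+1})$. The intervals $[J,K)$ are pairwise disjoint, so Lemma 2.4 applies.

A sequence of finite $r$-variation converges. Thus $(A_nf)$ converges almost everywhere, and in norm by (i) and dominated convergence. The limit is a fixed point by Baillon's theorem [4]. □

**Remark 2.8.** The theorem also holds for odd, order preserving, nonexpansive $T:C\to C$ and $f\in C$, where $C=-C\subseteq L^2$ is closed, convex and stable under $\vee$ and $\wedge$. Indeed, it suffices to apply it to $T\circ P$, where $P$ is the metric projection onto $C$. This projection is odd and nonexpansive. If $u\le v$, then

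$$\|u-Pu\wedge Pv\|^2+\|v-Pu\vee Pv\|^2\le\|u-Pu\|^2+\|v-Pv\|^2,$$

so $Pu=Pu\wedge Pv$ by the uniqueness of nearest points. Hence $P\in\mathcal O$.

As in [11], we write $[n;n+m]:=\{n,\dots,n+m\}$. A sequence has *$N$ $\varepsilon$-fluctuations* if there are $N$ nonoverlapping index intervals over each of which it changes by at least $\varepsilon$.

**Corollary 2.9.** *Let $T\in\mathcal O$, $b>0$ and $\|f\|\le b$. For all $\varepsilon,\lambda>0$ and $g:\mathbb N\to\mathbb N$ there is an $n$ with $1\le n\le\Phi(b,\varepsilon,\lambda,g)$ such that*

$$\mu\big\{\exists i,j\in[n;n+g(n)]:\ |A_if-A_jf|\ge\varepsilon\big\}\le\lambda,$$

*where*

$$\Phi(b,\varepsilon,\lambda,g):=\tilde g^{(\lceil c^2b^2/(\lambda\varepsilon^2)\rceil)}(1),\qquad\tilde g(n):=n+g(n)+1 .$$

*Moreover, for all $N\ge1$,*

$$\mu\big\{(A_nf)\text{ has }N\ \varepsilon\text{-fluctuations}\big\}\le\frac{3c^2b^2\ln(N+2)}{\varepsilon^2N}.$$

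**Proof:** Apply (ii) with $n_i:=\tilde g^{(i)}(1)$. One of the first $\lceil c^2b^2/(\lambda\varepsilon^2)\rceil$ summands is at most $\lambda\varepsilon^2$, and Chebyshev's inequality gives the first claim.

For the second, take $r:=2+1/\ln(N+2)$. On the set in question $V_r^2\ge\varepsilon^2N^{2/r}\ge\varepsilon^2N/3$. Now use (iii) and Chebyshev's inequality. □

**Corollary 2.10.** *(a) Let $\mu$ be finite and let $T\in\mathcal O$ also satisfy $\|Tu-Tv\|_\infty\le\|u-v\|_\infty$. Then $\|\sup_n|A_nf|\|_p\le c_p\|f\|_p$ for $2\le p<\infty$ and $f\in L^p$, where $c_p$ depends only on $p$.*

*(b) Let $(T_t)_{t\ge0}$ be a strongly continuous semigroup of mappings in $\mathcal O$, and let $f\in L^2$. Then the means $\frac1t\int_0^tT_sf\,ds$, $t>0$, satisfy (i) and (iii). They converge almost everywhere as $t\to\infty$, and they converge almost everywhere to $f$ as $t\to0$.*

**Proof:** (a) Let $p>2$ and $f^\lambda:=\operatorname{sgn}(f)(|f|-\lambda)_+$. Then $|A_nf|\le|A_nf^\lambda|+\lambda$, so (i) gives

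$$\mu\Big\{\sup_n|A_nf|>2\lambda\Big\}\le c^2\lambda^{-2}\int_{|f|>\lambda}f^2\,d\mu .$$

Multiply by $\lambda^{p-1}$ and integrate over $\lambda>0$.

(b) Choosing a jointly measurable version of $T_sf$, we may assume that the means are continuous in $t$ almost everywhere. For finitely many dyadic rational $t$, they are the $L^2$-limits as $m\to\infty$ of Cesàro means of $T_{2^{-m}}$. So (i) and (iii) hold for any finite set of such $t$. They extend to all $t>0$ by monotone convergence and continuity. Hence both pointwise limits exist, and strong continuity identifies the limit at $0$. □

For a linear operator which contracts both $L^1$ and $L^\infty$, the means converge almost everywhere for all $f\in L^1$. Our last result shows that odd operators behave differently.

**Theorem 2.11.** *There are a probability space, an odd order preserving mapping $T:L^1\to L^1$ which is nonexpansive in the norm of $L^p$ for every $1\le p\le\infty$, and a function $0\le f\in L^1$ such that $\sup_nA_nf=\infty$ almost everywhere.*

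**Proof:** *Step 1: a finite example.* Let $K\ge2$ and $R:=4K$. Let $E$ be the disjoint union of the groups $E_j:=\mathbb Z/R^{K-j}\mathbb Z$ for $1\le j\le K$. Give each point of $E_j$ the measure $1/w_j$, where $w_j:=KR^{K-j}$, so that $E$ is a probability space. Let $\pi:E_j\to E_{j+1}$ be the reduction map, which is $R$-to-one, and put

$$\phi_j(t):=\operatorname{sgn}(t)(|t|-w_{j+1})_+ .$$

For parameters $\eta_1,\dots,\eta_{K-1}\in[0,\frac12]$ and $a\in E_j$ define

$$Zu(a):=u(a)-\eta_j\phi_j\big(u(a)-u(\pi a)\big)+\frac{\eta_{j-1}}R\sum_{\pi a'=a}\phi_{j-1}\big(u(a')-u(a)\big).$$

The second term is omitted for $j=K$, and the third for $j=1$.

The map $Z$ is odd, fixes constants and preserves integrals. The difference quotients of $\phi_j$ lie in $[0,1]$. Hence $Zu-Zv=\Lambda(u-v)$ for a positive linear map $\Lambda$, depending on $u$ and $v$, which fixes constants and preserves integrals. By Jensen's inequality $\Lambda$ contracts every $L^p$. So $Z$ is order preserving and nonexpansive in every $L^p$. It commutes with the rotation $\tau u(a):=u(a-1)$. Put $S:=\tau Z$.

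Let $0_j$ be the zero of $E_j$ and $u_0:=w_11_{\{0_1\}}$. Each $u=Z^nu_0$ is nonnegative with integral $1$, so $u\le w_{j+1}$ on $E_{j+1}$. Thus $\phi_j(u(a)-u(\pi a))$ is nonnegative, and it vanishes if $u(a)=0$. By induction, $Z^nu_0$ is supported on $\{0_1,\dots,0_K\}$, and mass moves only from $0_j$ to $0_{j+1}$.

Let $m_j(n)$ be the mass of $Z^nu_0$ at $0_j$. The mass moved from $0_j$ to $0_{j+1}$ at step $n$ is

$$\eta_j\Big(m_j(n)-\frac{m_{j+1}(n)+1}R\Big)_+\ \ge\ \eta_j\Big(m_j(n)-\frac2R\Big)_+ .$$

The sum $m_1(n)+\dots+m_j(n)$ decreases by exactly the mass moved. Therefore all $m_j(n)$ converge, and $\lim_nm_j(n)\le2/R$ whenever $\eta_j>0$.

Suppose that $\eta_i>0$ for $i<j$ and $\eta_i=0$ for $i\ge j$. Then $\lim_nm_j(n)\ge1-2K/R=\frac12$. Since $S^nu_0=\tau^nZ^nu_0$, the Cesàro means of $(S^nu_0)$ converge on $E_j$ to $K\lim_nm_j(n)\ge K/2$. So some mean exceeds $K/3$ on all of $E_j$. If $j<K$, this strict inequality, and the finitely many obtained for smaller $j$, persist when $\eta_j$ is given a sufficiently small positive value.

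Choosing $\eta_1,\eta_2,\dots$ successively in this way, we obtain an $S$ for which the supremum of the Cesàro means of $(S^nu_0)$ exceeds $K/3$ everywhere on $E$.

*Step 2: a product.* For $i\ge1$ take the example of Step 1 with $K=4^i$ and call its space $E^{(i)}$. Rescale it by putting $S_iu:=2^{-i}S(2^iu)$ and $f_i:=2^{-i}u_0$. Then $\|f_i\|_1=2^{-i}$, and the supremum of the Cesàro means of $(S_i^nf_i)$ exceeds $2^i/3$ everywhere.

Let $\Omega:=\prod_iE^{(i)}$ with the product measure, and let $T_i$ act as $S_i$ in the $i$-th variable. Each $T_i$ is odd, order preserving and nonexpansive in every $L^p$. It fixes all functions that do not depend on the $i$-th variable.

If $u$ depends on finitely many variables, the sequence $(T_n\cdots T_1u)_n$ is eventually constant. By density and nonexpansivity,

$$Tu:=\lim_nT_n\cdots T_1u$$

exists in $L^1$ for every $u\in L^1$. The map $T$ is odd and order preserving, and by Fatou's lemma it is nonexpansive in every $L^p$. On functions of the $i$-th variable alone it agrees with $S_i$.

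Finally, let $f:=\sum_if_i\in L^1$. Then $T^nf\ge T^nf_i=S_i^nf_i$ for all $i$ and $n$. Hence $\sup_nA_nf\ge2^i/3$ almost everywhere for every $i$. □

**Remark 2.12.** On a probability space, let $T$ be odd, order preserving and nonexpansive in every $L^p$. By Theorems 2.7 and 2.11, the means converge almost everywhere for $f\in L^p$ when $p\ge2$, and they may diverge when $p=1$. The range $1<p<2$ is not settled here. Neither is the case of operators that are nonexpansive only in a single $L^p$ with $p\ne2$.
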